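\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pU}{\hat p_U}

\begin{document}

\title{Invariant predictive densities for linear regression models under $\alpha$-divergence loss: the Stein effect depends on $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that admissibility of the best invariant predictive density under $\alpha$-divergence loss depends on $\alpha$. First, let $-1<\alpha<1$ and consider location models of dimension $k\ge3$ whose observed and future errors have known, possibly different, densities with finite variance. If $(k+2)(1-\alpha)>2$, the best invariant density is inadmissible in all such models. If $(k+2)(1-\alpha)<1/4$, there is such a model in which it is admissible. Thus the dimension that guarantees a Stein effect grows like $1/(1-\alpha)$. Second, for full rank regression with more observations than coefficients and known spherical error densities with power tails, such as the multivariate $t$, we give a necessary and sufficient condition for admissibility for every $-1\le\alpha\le1$. The Stein effect can be present at both $\alpha=\pm1$ and absent on an interval between them. Third, for normal errors with unknown variance and $-1<\alpha<1$, the harmonic prior fails to improve on the best invariant density when the two designs coincide, the residual degrees of freedom are fixed and $k$ is large. This gives a negative answer to Problem 1 of Maruyama and Strawderman as posed.
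\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider an observed vector and a future vector,
\begin{equation}\label{model}
y=X\theta+\varepsilon\in\R^n,\qquad \tilde y=\tilde X\theta+\tilde\varepsilon\in\R^m ,
\end{equation}
where $\theta\in\R^k$ is unknown, $X$ has rank $k$ and $\tilde X$ has rank $l=\min(m,k)$. The error vectors are independent, with densities $f$ and $g$ that are known except in Section \ref{sec:normal}. The case $X=\tilde X=I_k$ is called the location model. For $-1\le\alpha\le1$ put
\[
\beta=(1-\alpha)/2,\qquad \gamma=(1+\alpha)/2 .
\]
An estimate $\hat p$ of the density $p$ of $\tilde y$ incurs the $\alpha$-divergence loss
\[
D_\alpha=\frac1{\beta\gamma}\Bigl(1-\int p^\beta\hat p^\gamma\Bigr)\quad(|\alpha|<1),\qquad
D_{-1}=\int p\log\frac p{\hat p},\qquad D_1=\int\hat p\log\frac{\hat p}p .
\]
The risk $R(\theta,\hat p)$ is the expected loss. The Bayes rules were found by Corcuera and Giummol\`e \cite{CG}. The rule for the uniform prior, $\pU$, is best among translation invariant rules. We say that there is a Stein effect if $\pU$ is inadmissible.

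In the normal location model, there is a Stein effect under the Kullback--Leibler (KL) loss $D_{-1}$ exactly when $k\ge3$ \cite{Komaki,GLX,BGX}. The same is true under $D_1$, which reduces to quadratic loss. Maruyama, Matsuda and Ohnishi \cite{MMO} showed that the harmonic prior gives an improvement for $|\alpha|<1$ and $k\ge3$, under a bound on the ratio of the variances. Improvements with an unknown scale were obtained in \cite{Kato,BM,FMS} for $\alpha=-1$ and in \cite{MS} for $\alpha=1$. Recently, admissibility under KL loss has been studied for infinitely divisible location models \cite{TM} and for gamma models \cite{LK}.

Maruyama and Strawderman \cite{MS} asked how far a Stein effect found for one $\alpha$ carries over to the others. They were guided by Brown's \cite{Brown79} observation that such properties tend to be determined by the structure of the problem, its dimension and the prior, and not by the loss. We consider three forms of their question.
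\begin{description}
\item[Question 1] Does $k\ge3$ guarantee a Stein effect for every $\alpha$?
\item[Question 2] Does a Stein effect at both $\alpha=-1$ and $\alpha=1$ imply one for $|\alpha|<1$?
\item[Question 3] (Problem 1 of \cite{MS}.) Let the errors be normal with unknown variance, let $m\ge k\ge3$, and let $X$ consist of $N\ge1$ copies of $\tilde X$. Does the harmonic prior improve on the best invariant density for $|\alpha|<1$?
\end{description}
All three answers are negative. For location models with finite variances, we show that the dimension needed to guarantee a Stein effect has exact order $1/(1-\alpha)$ as $\alpha\uparrow1$. For regression with $n>k$ and spherical errors with power tails, we find all $\alpha$ for which $\pU$ is admissible. For example, with $k=3$, $m=1$ and multivariate $t$ errors on $7/2$ degrees of freedom, $\pU$ is admissible if and only if $0\le\alpha\le5/7$, for every $n>3$. Our counterexample to Question 3 has $N=1$, and we do not settle the case $N\ge2$.

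Some related phenomena are known in point estimation. Best invariant estimators can be inadmissible in one dimension when moment conditions fail \cite{Perng}. Nuisance coordinates change the critical dimension \cite{Portnoy,Berger76}, and so can losses that are not invariant \cite{Berger80}. Here the model and the group are held fixed, every loss is invariant, and only $\alpha$ varies.

Section \ref{sec:canonical} gives a canonical form, and Section \ref{sec:criteria} gives criteria for inadmissibility and for admissibility. Sections \ref{sec:dimension}, \ref{sec:t} and \ref{sec:normal} treat the three questions in turn, and Section \ref{sec:cr} concludes. The proofs are collected in the Appendix.

\section{A canonical form}
\label{sec:canonical}
After rotating $y$ and transforming $\theta$ linearly, we may take $X=(I_k,0)'$ and $\tilde X=(B,0)$, where $B$ is $m\times l$ of rank $l$. Write vectors in $\R^k$ as $u=(u_1,u_*)$ with $u_1\in\R^l$. We observe
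\[
V=\theta+U\in\R^k,\qquad S\in\R^{n-k},
\]
where $(U,S)$ is the rotated error. Let $P_S$ be the law of $S$, and let $f_s$ be the density of $U$ given $S=s$. In terms of $z=\tilde y-Bv_1$ and $u=v-\theta$, the density to be estimated is $g(z+Bu_1)$. Put $\omega=(s,z)$.

\smallskip
{\bfseries Case I:} $\alpha<1$. With $r=1/\beta$, define
\begin{gather*}
H(s,z)=\int f_s(u)g(z+Bu_1)^\beta du,\qquad w(s)=\Bigl(\int H(s,z)^rdz\Bigr)^{\beta}\in(0,1],\\
q(z|s)=\Bigl\{\frac{H(s,z)}{w(s)}\Bigr\}^r,\qquad
K_\omega(u)=K^+_\omega(u)=\frac{f_s(u)g(z+Bu_1)^\beta}{H(s,z)} .
\end{gather*}

{\bfseries Case II:} $\alpha=1$. Let $w=1$ and $q(z|s)\propto\exp\int f_s(u)\log g(z+Bu_1)du$, and define
\[
\ell_\omega(u)=\log g(z+Bu_1)-\int f_s(x)\log g(z+Bx_1)dx,\qquad
K_\omega=(1+\ell_\omega)f_s,\quad K_\omega^+=f_s .
\]

When $\alpha=\pm1$ we assume that $q$ has finite risk. When $\alpha=1$ we also assume that $q>0$, that $\ell_\omega(u)$ is bounded in $z$ for fixed $(u,s)$, and that
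\begin{equation}\label{expmoment}
\sup_\omega\int e^{c|\ell_\omega|}f_s\,du<\infty\quad\text{for some }c>0 .
\end{equation}

From now on $P$ and $E$ refer to the following tilted law: $S$ has law proportional to $w\,dP_S$, $Z$ given $S$ has density $q$, and $U$ given $\omega=(S,Z)$ has density $K_\omega^+$. We write $E_z$ for integration against $q(\cdot|s)$, and $\|\cdot\|_{r,q}$ for the norm of $L^r(q(\cdot|s))$. Since $g^\beta$ has norm one in $L^r(dz)$, Minkowski's inequality gives, for $\alpha<1$,
\begin{equation}\label{mink}
w(s)\Bigl\|\int\psi K_\omega\,du\Bigr\|_{r,q}
=\Bigl\|\int\psi(u) f_s(u)g(z+Bu_1)^\beta du\Bigr\|_{L^r(dz)}\le\int|\psi|f_s\,du .
\end{equation}

On $\{q>0\}$, any predictive density can be written as $\rho(v,\omega)q(z|s)$ with $E_z\rho\le1$. Because $Hq^\gamma=wq$, its gain $\Gamma(\theta)=R(\theta,q)-R(\theta,\hat p)$ is
\begin{equation}\label{gain}
\Gamma(\theta)=
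\begin{cases}
c_\alpha\int E\bigl[K_\omega(v-\theta)\,(\rho^\gamma-1)/\gamma\bigr]dv, & \alpha<1,\\[3pt]
\int E\bigl[f_s(v-\theta)\{\ell_\omega(v-\theta)(\rho-1)-\rho\log\rho\}\bigr]dv, & \alpha=1 .
\end{cases}
\end{equation}
Here $c_\alpha=r\int w\,dP_S$, and $(\rho^\gamma-1)/\gamma$ means $\log\rho$ if $\gamma=0$. For an invariant rule $\rho$ is free of $v$, so $\Gamma\le0$ by Jensen's inequality. Hence $\pU=q$.

We write $\hat\psi(\xi)=\int e^{i\xi\cdot u}\psi(u)du$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the model and on $\alpha$.

\section{Criteria for inadmissibility and admissibility}
\label{sec:criteria}
Define
\[
\kappa_\omega(\xi)=\hat K_\omega(\xi)-E_z\hat K_\omega(\xi),\qquad \Psi(\xi)=E|\kappa_\omega(\xi)|^2 .
\]

\begin{thm}\label{thm:inad}
If $\int_{|\xi|\le\delta}d\xi/\Psi(\xi)<\infty$ for some $\delta>0$, then some predictive density has strictly smaller risk than $\pU$ at every $\theta$.
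\end{thm}

The condition has the form of the Chung--Fuchs test for transience, in line with the theory of Brown \cite{Brown71} and Eaton \cite{Eaton}. However, $\Psi$ need not be the exponent of a random walk. We therefore obtain the improvement from a quadratic fixed point equation instead of a superharmonic function.

For the second criterion, let $\emptyset=A_0\subset A_1\subset\cdots$ be Borel sets with union $\R^k$ and volumes $|A_j|\le C^j$, and put $O_i=A_i\setminus A_{i-1}$. Let $\pi_j:\R^k\to[0,1]$ be integrable, and let $c_j(v,s)\in[0,1]$. Put
\[
M_j(v)=\begin{cases}E[\pi_j(v-U)\mid S,Z],&\alpha<1,\\ E[\pi_j(v-U)\mid S,U_1],&\alpha=1,\end{cases}
\qquad \Delta_j=M_j-c_j .
\]

\begin{thm}\label{thm:ad}
The density $\pU$ is admissible if, for all large $j$, $c_j\ge1/2$ on $A_j$ and the following hold.
\begin{itemize}
\item[(C1)] $\int_{O_i}E\Delta_j^2\,dv\lesssim j\,2^{-|i-j|/2}$ for all $i$.
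\item[(C2)] If $|\alpha|<1$, then $\sum_{i>j+3}\int_{O_i}E\|\Delta_j\|_{r,q}\,dv\lesssim j$. If $\alpha=\pm1$, then $c_j=0$ off $A_{j+3}$ and $\sum_{i>j+3}i\int_{O_i}EM_j\,dv\lesssim j$.
\end{itemize}
\end{thm}

The proof first bounds the total discrepancy of a competing rule and then shows that it vanishes. This two-step scheme goes back to the work on invariant estimators; see Brown \cite{Brown66}.

\section{The critical dimension}
\label{sec:dimension}
\begin{thm}\label{thm:dim}
Consider the location model with $k\ge3$. Let $-1\le\alpha<1$, and let $d\ge2$ be an integer.
\begin{enumerate}
\item[(i)] If $(k+d)(1-\alpha)>2$, then $\pU$ is inadmissible for all $f$ and $g$ with finite moments of order $d$ (provided, if $\alpha=-1$, that its risk is finite).
\item[(ii)] If $(k+d)(1-\alpha)<1/(d+2)$, there are positive, bounded, smooth densities $f$ and $g$ with finite moments of order $d$ for which $\pU$ is admissible.
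\end{enumerate}
\end{thm}

Let $k(\alpha)$ be the least integer such that every location model of dimension at least $k(\alpha)$ with finite variances has a Stein effect. Taking $d=2$ gives
\[
k(\alpha)\asymp\frac1{1-\alpha}\qquad(\alpha\uparrow1),
\]
with absolute constants. Part (i) also applies to the densities of part (ii) under other losses. So in every dimension $k\ge3$ there is a model that has a Stein effect under KL loss and under Hellinger loss ($\alpha=0$), and none under some other $D_\alpha$. (Its KL risk is finite, because $g$ is bounded and the variances are finite.)

\begin{remark}
The future observation enters through $g^\beta$, which lies in $L^{1/\beta}$ but need not be integrable. For small $\beta$ its Fourier transform can be carried by a curve. It is then possible to choose $f$ so that $Z$ gives no information on the low order moments of $k-1$ coordinates of $U$. Part (i) rests on the fact that a function in $L^p$ with $p\le k$ cannot have so thin a spectrum.
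\end{remark}

\section{Spherical errors with power tails}
\label{sec:t}
We now return to general designs. Assume that $n>k$, that $f$ and $g$ are positive, continuous and spherically symmetric, and that for some $a,b>0$ and $c_f,c_g>0$,
\begin{equation}\label{tails}
f(x)\sim c_f|x|^{-n-a},\qquad g(x)\sim c_g|x|^{-m-b}\qquad(|x|\to\infty).\tag{AS}
\end{equation}
This covers multivariate $t$ errors \cite{Zellner} with $a$ and $b$ degrees of freedom, and spherical stable errors with indices $a,b<2$. The assumptions made in Section \ref{sec:canonical} for $\alpha=\pm1$ then hold, by Lemma \ref{lem:weight}.

\begin{thm}\label{thm:t}
Under these assumptions, let $-1\le\alpha\le1$. Then $\pU$ is admissible if and only if
\[
k+l\le4\qquad\text{and}\qquad a+\min(l\gamma,\,b\beta)\ge2^{k-1},
\]
with one exception: it is inadmissible if $k=2$ and $l\gamma=b\beta=2-a$.
\end{thm}

The condition does not involve $n$ or the entries of the designs. Suppose that $a=b$ and $k=2\le m$, as in straight line regression. Then $\pU$ is admissible for every $\alpha$ if $a\ge2$, and for no $\alpha$ if $a\le\sqrt5-1$. For $\sqrt5-1<a<2$, it is admissible if and only if
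\[
1-a\le\alpha\le3-4/a .
\]
This interval contains neither $-1$ nor $1$. The example of Section \ref{sec:intro}, with $k=3$, $m=1$ and $a=b=7/2$, shows that the same can happen with finite variance.

\begin{remark}
Samples with large residuals locate $\theta$ poorly. If they are frequent enough, they allow an improvement in low dimension. For $|\alpha|<1$ they are discounted by the weight $w(s)$, which decays like $|s|^{-\min(l\gamma,b\beta)}$ up to a logarithm. The discount disappears at both ends of the range of $\alpha$. The count $k+l\le4$ agrees with the one found for estimating $l$ coordinates of a location vector \cite{Portnoy,Berger76}.
\end{remark}

\section{The harmonic prior with unknown variance}
\label{sec:normal}
Let the errors in \eqref{model} be independent $N(0,\sigma^2)$ with $\sigma^2$ unknown, and consider the priors
\begin{equation}\label{harmonic}
|\tilde X\theta|^{2-k}(\sigma^2)^{-1-j}\,d\theta\,d\sigma^2,\qquad j=0,1 .
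\end{equation}
The prior of Kato \cite{Kato} has $j=0$. The arXiv version of \cite{MS} states Problem 1 with $j=1$, so we treat both.

\begin{thm}\label{thm:normal}
Fix $-1<\alpha<1$ and an integer $\nu\ge1$, and let $X=\tilde X$ and $n=m=k+\nu$. For all sufficiently large $k$, the generalized Bayes predictive density for \eqref{harmonic} has strictly larger $D_\alpha$ risk at $|X\theta|/\sigma=k^2$ than the best location-scale invariant density.
\end{thm}

\section{Concluding remarks}
\label{sec:cr}
Within the family of $\alpha$-divergences, the loss can decide whether there is a Stein effect. This happens for multivariate $t$ errors in low dimension, and for specially constructed errors in every dimension $k\ge3$.

Some questions remain. The constants in the two parts of Theorem \ref{thm:dim} do not match. The densities in part (ii) depend on $\alpha$ and differ from each other, and we do not know whether $f=g$ is possible. The improvements from Theorem \ref{thm:inad} are not claimed to be Bayes. Finally, Theorem \ref{thm:normal} does not address Question 3 for $N\ge2$.

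\appendix
\section{Appendix}
Symbols introduced in a subsection are local to it.

\subsection{Proof of Theorem \ref{thm:inad}}
Let $\mathcal B$ be the Banach space of real functions in $L^1(\R^k)$ whose Fourier transforms vanish for $|\xi|>\delta$. For $\phi\in\mathcal B$ put
\[
h_\phi(v,\omega)=(2\pi)^{-k}\int_{|\xi|\le\delta} e^{-i\xi\cdot v}\,\frac{\kappa_\omega(\xi)\hat\phi(\xi)}{\Psi(\xi)}\,d\xi .
\]
This function is real, and $E_zh_\phi=0$. Boundedness of $\kappa$, Plancherel's theorem and the identity $E[\overline{\hat K_\omega}\kappa_\omega]=\Psi$ give, respectively,
\[
\sup|h_\phi|\lesssim\|\phi\|_1,\qquad \int Eh_\phi^2\,dv\lesssim\|\phi\|_1^2,\qquad
\int E[K_\omega(v-\theta)h_\phi]\,dv=\phi(\theta).
\]
Define the bilinear map
\[
Q(\phi,\psi)(\theta)=\int E[K^+_\omega(v-\theta)h_\phi h_\psi]\,dv .
\]
The function $Q(\phi,\psi)$ is continuous, its Fourier transform vanishes for $|\xi|>2\delta$, and $\|Q(\phi,\psi)\|_1\lesssim\|\phi\|_1\|\psi\|_1$.

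For $|h|\le1/2$ we have $\{(1+h)^\gamma-1\}/\gamma\ge h-2h^2$ and $(1+h)\log(1+h)\le h+h^2$. So for small $\|\phi\|_1$, the choice $\rho=1+h_\phi$ gives a predictive density, and by \eqref{gain} its gain is at least a positive multiple of $\phi-2Q(\phi,\phi)$.

Take a Schwartz function $\chi$ with $\hat\chi=1$ on $\{|\xi|\le2\delta\}$. Take $p\in\mathcal B$ with $p>|\chi|$; a large multiple of the convolution of $(1+|\theta|)^{-k-1}$ with a nonzero nonnegative element of $\mathcal B$ will do. Since $Q(\phi,\phi)\ge0$,
\[
Q(\phi,\phi)=\chi*Q(\phi,\phi)\le p*Q(\phi,\phi).
\]
For small $\epsilon>0$, the map $\phi\mapsto\epsilon p+2p*Q(\phi,\phi)$ is a contraction of the ball of radius $2\epsilon\|p\|_1$ in $\mathcal B$. Its fixed point satisfies $\phi-2Q(\phi,\phi)\ge\epsilon p>0$. \qed

\subsection{Proof of Theorem \ref{thm:ad}}
Suppose that $\Gamma\ge0$ everywhere. In each of three cases we define a discrepancy $e(v,s)\in[0,1]$, which vanishes only if $\rho(v,s,\cdot)=1$ almost surely. We also define $X_j(v,s)$ so that $\int EX_j\,dv$ is a positive multiple of $\int\pi_j\Gamma\,d\theta\ge0$. Put
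\[
N_i=\int_{O_i}Ee\,dv,\qquad F_j=\sum_{i\le j}N_i,\qquad T_{ij}=\int_{O_i}E[X_j+c_je]\,dv,\qquad m_{ij}=j2^{-|i-j|/2}.
\]
Then $F_j\le2\sum_iT_{ij}$ for large $j$. We claim that, for some $t\in[1/2,1)$,
\begin{equation}\label{claim}
T_{ij}\lesssim(m_{ij}N_i)^{1/2}+m_{ij}^{1-t}N_i^t,\qquad \sum_{i>j+3}T_{ij}\lesssim j .
\end{equation}

\emph{The case $|\alpha|<1$.} Let $h=\rho^\gamma-1$, $e=-E_zh$ and $X_j=E_z[M_jh]$. Then $X_j+c_je=E_z[\Delta_jh]$. Since $E_z\rho\le1$,
\[
E_z[(1+h)^{1/\gamma}-1-h/\gamma]\le e/\gamma .
\]
With $t=\max(\gamma,1/2)$, the integrand is $\gtrsim h^2$ for $|h|\le1$, and $\gtrsim h^{1/t}$ for $h>1$. Apply H\"older's inequality on these two sets, and use $|\Delta_j|^{1/(1-t)}\le\Delta_j^2$ and (C1). This gives the first bound in \eqref{claim}. The second follows from (C2) and $\|h\|_{1/\gamma,q}\le2$.

\emph{The case $\alpha=-1$.} Let $h=\rho^{1/2}-1$, $e=-E_zh$ and $X_j=\frac12E_z[M_j\log\rho]$. Since $X_j\le E_z[M_jh]$, the first bound follows as before, with $t=1/2$. For the second, use
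\[
M_j\log\rho\le\lambda iM_j+e^{-\lambda i}\rho
\]
on $O_i$, where $\lambda$ is so large that $\sum_i|O_i|e^{-\lambda i}<\infty$, and apply (C2).

\emph{The case $\alpha=1$.} Let $e=(E_z|\rho-1|)^2/4$. The function $\ell_\omega$ has mean zero under $f_s$ and depends on $u$ only through $u_1$. We may therefore take
\[
2X_j=E_z\bigl[(\rho-1)E\{\ell_\omega(U)\Delta_j\mid\omega\}\bigr]-E[M_j\mid S]\,E_z[\rho\log\rho].
\]
Pinsker's inequality gives $E_z[\rho\log\rho]\ge2e$, and hence
\[
X_j+c_je\le e^{1/2}\sup_zE\bigl[(1+|\ell_\omega(U)|)\,|\Delta_j|\bigm|\omega\bigr].
\]
The first bound follows from \eqref{expmoment} and the Cauchy--Schwarz inequality. For $i>j+3$ we have $\Delta_j=M_j$ on $O_i$. Splitting according to whether $|\ell_\omega|\le\lambda i$ bounds the right side by $(1+\lambda i)E[M_j\mid S]+Ce^{-c\lambda i/2}$. With $\lambda$ large, (C2) gives the second bound.

\emph{Conclusion.} By \eqref{claim} and Young's inequality, $F_j\le\epsilon F_{j+3}+C_\epsilon j$ for every $\epsilon>0$. Since $F_j\le|A_j|\le C^j$, iteration with a small $\epsilon$ gives $F_j\lesssim j$. In particular $N_i\lesssim j(1+|i-j|)$. The first bound in \eqref{claim} now gives $T_{ij}\lesssim 2^{-\delta|i-j|}(jN_i)^{1/2}$ for some $\delta>0$. By the Cauchy--Schwarz inequality,
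\[
F_j^2/j\lesssim\sum_i2^{-\delta|i-j|}N_i .
\]
Summing over $2J<j\le3J$ gives $F_J^2\lesssim F_{4J}-F_J+o(1)$ as $J\to\infty$. If some $N_i$ is positive, then $F_{4J}\ge F_J+cF_J^2$ for all large $J$, with $c>0$. The sequence $F_{4^iJ}$ then grows doubly exponentially in $i$, which contradicts $F_j\lesssim j$. Hence $\rho=1$ almost everywhere, and $\Gamma\equiv0$. \qed

\subsection{Proof of Theorem \ref{thm:dim}(i)}
The spectrum of a function is the support of its distributional Fourier transform. We use the following theorem of Agranovsky and Narayanan \cite{AN}: if $G\in L^p(\R^k)$ has its spectrum in a $C^1$ manifold of dimension $d_0<k$, and $1\le p\le2k/d_0$, then $G=0$.

Put $G=g^\beta$. By H\"older's inequality and the moment condition, $\int g^t<\infty$ for $k/(k+d)<t\le1$. The hypothesis says that $\beta>1/(k+d)$, so $G\in L^p$ for $p=\min(k,r)$.

By \eqref{mink}, $\mu(z)=\int uK_z(u)du$ exists almost surely. We claim that $\mu(Z)$ is not concentrated on a two-dimensional affine plane. If it were, there would be linearly independent $e_1,\dots,e_{k-2}$ and constants $c_i$ such that $\psi_i(u)=(e_i\cdot u-c_i)f(u)$ satisfies
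\[
\int\psi_i(u)G(z+u)du=0\quad\text{for almost every }z .
\]
By Wiener's local inversion lemma, $\hat\psi_i$ then vanishes on the spectrum of $G$, which is a symmetric set.

If $\chi\ge0$ is a nonzero Schwartz function with spectrum in a small ball about $0$, then $G*\chi\ne0$. Hence $0$ is in the spectrum of $G$, and so $c_i=e_i\cdot\bar u$, where $\bar u=\int uf$. On the spectrum of $G$ we therefore have
\[
\int e_i\cdot(u-\bar u)\,\sin\{\xi\cdot(u-\bar u)\}f(u)du=0,\qquad i=1,\dots,k-2 .
\]
These are $C^1$ functions of $\xi$. Their gradients at $0$ are independent, because the covariance matrix of $f$ is nonsingular. So for a small enough ball, $G*\chi\in L^p$ has its spectrum in a $C^1$ surface. Since $p\le k$, this contradicts the theorem quoted above, and the claim follows.

For large $C$, the set $\Omega=\{z:\int|u|K_z\,du\le C\}$ therefore has the property that the covariance matrix of $\mu(Z)$ given $Z\in\Omega$ has rank at least three. Put $t(z)=1_\Omega(z)\{\mu(z)-E[\mu\mid\Omega]\}$, which is bounded and has mean zero. The map
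\[
\Phi(\xi)=\operatorname{Im}E[t(Z)\hat K_Z(\xi)]
\]
is $C^1$ and vanishes at $0$. Its derivative there is $E[t\mu']$, of rank at least three. Thus three components of $\Phi$ form part of a $C^1$ coordinate system near $0$, and $|\Phi|^{-2}$ is integrable near $0$. Since $|\Phi|^2\lesssim\Psi$, Theorem \ref{thm:inad} applies. \qed

\subsection{Proof of Theorem \ref{thm:dim}(ii)}
In this proof we write $x=(x_1,x_2)\in\R\times\R^{k-1}$. Put $N=d+2$. The hypothesis says that $r>2N(k+d)$.

\emph{Step 1: a nonnegative function with spectrum on a curve.} We use a random Cantor set, in the manner of Salem \cite{Salem}. For an odd prime $D$, there are integers $a_1,\dots,a_D\in[0,2D^2]$ whose differences $a_i-a_j$, $i\ne j$, are nonzero and distinct \cite{ET}. Let $\lambda=25D^2$. For $h\ge1$ and $1\le j\le D$, let $(\tau_{hj},\zeta_{hj})$ be independent and uniform on $[0,1/8]^k$, and put
\[
v_{hj}=\bigl(\lambda^{-h}(a_j+\tau_{hj}),\ \lambda^{-Nh}\zeta_{hj}\bigr),\qquad
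F_h(x)=\Bigl|\frac1D\sum_{j}e^{ix\cdot v_{hj}}\Bigr|^2,\qquad G_0=\prod_{h\ge1}F_h .
\]
Let $\mathbb E$ denote expectation over this construction. If $|x|_\infty\ge16D^{1/2}\lambda^{Nh}$, then $|\mathbb Ee^{ix\cdot v_{hj}}|\le D^{-1/2}$. Hoeffding's inequality then gives $\mathbb EF_h(x)^r\le C_rD^{-r}$, where $C_r$ depends only on $r$. The $F_h$ are independent and at most one, so
\[
\mathbb E\int(1+|x|)^dG_0^r\,dx\lesssim\sum_{h\ge0}\bigl(\lambda^{N(k+d)}C_rD^{-r}\bigr)^h .
\]
Since $r>2N(k+d)$, this is finite for large $D$. Fix such a $D$, and a realization for which the integral is finite.

The function $G_0\ge0$ is the characteristic function of a probability measure on the compact symmetric set
\[
\Sigma=\Bigl\{\sum_h(v_{h,i_h}-v_{h,j_h})\Bigr\}.
\]
The $h$th term is determined by the integer $a_{i_h}-a_{j_h}$. Suppose that these integers first differ at level $h$ for two points $\xi,\eta\in\Sigma$. Then
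\[
|\xi_1-\eta_1|\ge\lambda^{-h}\Bigl(\frac34-\frac{6D^2}{\lambda-1}\Bigr)\ge\frac{\lambda^{-h}}2,\qquad
|\xi_2-\eta_2|\lesssim\lambda^{-Nh}.
\]
Hence $|\xi_2-\eta_2|\lesssim|\xi_1-\eta_1|^N$ on $\Sigma$. By Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{EStein}, a function on a compact subset of $\R$ with this modulus of continuity extends to a function whose $(N-1)$th derivative is Lipschitz. So $\Sigma$ lies on the graph of such a function $c:\R\to\R^{k-1}$. After multiplying by a cutoff and taking the odd part, we may assume that $c$ is odd and has compact support.

For an $\epsilon>0$ to be chosen, let $G$ be the convolution of $G_0(x_1,\epsilon x_2)$ with the standard normal density, scaled so that $g=G^r$ integrates to one. Then $g$ is positive, bounded and smooth, and it has moments of order $d$ by Jensen's inequality. Moreover
\begin{equation}\label{curve}
g^\beta(x)=\int e^{ix\cdot\xi}\mu(d\xi)
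\end{equation}
for a finite measure $\mu$ carried by the graph of $\epsilon c$.

\emph{Step 2: the density $f$.} Let $\varphi$ be the standard normal density on $\R^{k-1}$, and let $f_1(t)\propto(1+t^2)^{-N/2}$ on $\R$. Let $\{P_i\}$ be a basis of the real polynomials on $\R^{k-1}$ of degree less than $k$ that have mean zero under $\varphi$. Choose real $Q_j\in C_c^\infty$ with $\int P_iQ_j\varphi=\delta_{ij}$. For $y\in\R^{k-1}$, define a matrix $A(y)$ and a vector $b(y)$ by
\[
A_{ij}(y)=\int P_iQ_j\varphi\,e^{iy\cdot u_2}du_2,\qquad b_i(y)=\int P_i\varphi\,e^{iy\cdot u_2}du_2 .
\]
Then $\Theta=-A^{-1}b$ is smooth near $0$, with $\Theta(0)=0$ and $\Theta(-y)=\overline{\Theta(y)}$. The function $t\mapsto\Theta(\epsilon c(t))$ has fixed compact support, and its weak derivatives up to order $N$ are $O(\epsilon)$. Its inverse Fourier transform is therefore real and bounded by $C\epsilon f_1$.

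Define $\psi_j$ by $\hat\psi_j(t)=\hat f_1(t)\Theta_j(\epsilon c(t))$. Then $\psi_j$ is real and smooth, $\int\psi_j=0$, and $|\psi_j|\lesssim\epsilon f_1*f_1\lesssim\epsilon f_1$. So for small $\epsilon$,
\[
f(u)=\varphi(u_2)\Bigl\{f_1(u_1)+\sum_jQ_j(u_2)\psi_j(u_1)\Bigr\}
\]
is a smooth density with $f\asymp f_1\varphi$. In particular it is positive and bounded, and has moments of order $d$.

By the choice of $\Theta$, the Fourier transform of $P_i(u_2)f(u)$ vanishes on the graph of $\epsilon c$. By \eqref{curve}, $\int P_i(u_2)f(u)g^\beta(z+u)du=0$ for all $z$. Hence
\begin{equation}\label{moments}
\int p(u_2)K_z(u)du\ \text{ is free of $z$ for every polynomial $p$ of degree less than $k$.}
\end{equation}

\emph{Step 3: admissibility.} Let $A_j=[-2^{jk},2^{jk}]\times[-2^j,2^j]^{k-1}$, so that $|A_j|\asymp2^{j(2k-1)}$. Rescale the coordinates of a fixed smooth cutoff to obtain $\pi_j$, equal to one on $A_{j+1}$ and zero off $A_{j+2}$. Take $c_j=E_zM_j$. For large $j$ we have $c_j\ge P(U\in A_j)\ge1/2$ on $A_j$.

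By Taylor's theorem, $\pi_j(v-u)$ differs from a polynomial in $u_2$ of degree less than $k$ by $O\{2^{-jk}(|u_1|+|u_2|^k)\}$, uniformly in $v$. So \eqref{moments} and \eqref{mink} give $\|\Delta_j\|_{r,q}\lesssim2^{-jk}$. Since $r\ge2$,
\[
\int_{O_i}E\Delta_j^2\,dv\lesssim2^{i(2k-1)-2jk}\lesssim2^{-|i-j|}\qquad(i\le j+3).
\]
If $i>j+3$, $v\in O_i$ and $\pi_j(v-u)>0$, then $u\notin A_{i-2}$. So \eqref{mink} and Chebyshev's inequality give
\[
\int_{O_i}E\Delta_j^2\,dv\le\int_{O_i}\|\Delta_j\|_{r,q}\,dv\lesssim|A_{j+2}|\int_{A_{i-2}^c}f\,du\lesssim2^{j(2k-1)-2ik}.
\]
Thus (C1) and (C2) hold, and Theorem \ref{thm:ad} applies. \qed

\subsection{Proof of Theorem \ref{thm:t}}
Put $\sigma=1+|s|$ and $a'=a+n-k\ge a+1$. By \eqref{tails},
\begin{equation}\label{fs}
f_s(u)\asymp\sigma^{-k}(1+|u|/\sigma)^{-k-a'},\qquad P_S(R\le\sigma\le2R)\asymp R^{-a}\quad(R\ge1).
\end{equation}
Define
\[
W(R)=R^{-\min(l\gamma,b\beta)}L(R),\qquad J(R)=R^{-a}W(R).
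\]
Here $L=1$ if $l\gamma\ne b\beta$. If $l\gamma=b\beta$, then $L(R)=\log(eR)$ for $m=l$, and $L(R)=\log^\beta(eR)$ for $m>l$.

We decompose $z=-Bz_1+z_2$, with $z_2$ orthogonal to the range of $B$. If $m=l$, then $z_2=0$, and integration over $z_2$ means evaluation at $0$.

\begin{lemma}\label{lem:weight}
The assumptions of Section \ref{sec:canonical} for $\alpha=\pm1$ hold. Moreover:
\begin{enumerate}
\item[(a)] If $\alpha<1$, then $G_R(z)=R^{-l}\int_{|u_1|\le R}g(z+Bu_1)^\beta du_1$ has $L^r(dz)$ norm $\asymp W(R)$.
\item[(b)] $w(s)\asymp W(\sigma)$, $P(R\le\sigma\le2R)\asymp J(R)$ and $P(|U|>R)\lesssim J(R)$.
\item[(c)] Fix a ball in $\R^l$. Under $q(\cdot|s)$, the law of $(z_1/\sigma,z_2)$ is at least a constant, free of $s$, times the product of Lebesgue measure on the ball and a probability measure $\lambda_\sigma$. If $m=l$, then $\lambda_\sigma$ is the point mass at $0$. If $m>l$ and $b\beta\ge l\gamma$, it is carried by $|z_2|\le\sigma^{1/2}$. If $m>l$ and $b\beta<l\gamma$, it is uniform on $\sigma/2\le|z_2|\le\sigma$.
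\end{enumerate}
\end{lemma}

\begin{proof}
First let $\alpha<1$. Put $p=(m+b)\beta$ and
\[
I_R(z_2)=\int_{|u_1|\le R}(1+|u_1|+|z_2|)^{-p}du_1 .
\]
We have $G_R\lesssim R^{-l}I_R(z_2)$ everywhere, and the reverse bound for $|z_1|\le R/2$. If $|z_1|>2R$ or $|z_2|>R$, then $G_R\lesssim|z|^{-p}$, so this region contributes $O(R^{-b})$ to $\int G_R^r$. Since $I_R\gtrsim R^{l-p}$ for $|z_2|\le R$,
\begin{equation}\label{GR}
\int G_R^r\,dz\asymp R^{l-lr}\int_{|z_2|\le R}I_R^r\,dz_2\gtrsim R^{-b}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $m=l$, then $p-l=b\beta-l\gamma$, and $I_R(0)$ has order $1$, $\log(eR)$ or $R^{l-p}$ according as $p>l$, $p=l$ or $p<l$.
\item If $m>l$ and $b\beta\ge l\gamma$, then $p>l$, and $I_R^r\asymp(1+|z_2|)^{-(m-l)-r(b\beta-l\gamma)}$ for $|z_2|\le R$.
\item If $m>l$ and $b\beta<l\gamma$, choose $\delta$ with $\max(0,p-l)<\delta<(m-l)\beta$. Then $I_R\lesssim R^{l-p+\delta}|z_2|^{-\delta}$, so \eqref{GR} has order $R^{-b}$.
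\end{itemize}
In each case (a) follows.

By \eqref{fs}, $G_\sigma\lesssim H(s,\cdot)\lesssim\sum_{i\ge0}2^{-ia'}G_{2^i\sigma}$, which gives the first two parts of (b). For $\sigma\le R$, the same dyadic decomposition and the identity in \eqref{mink} give
\[
w(s)P(|U|>R\mid s)\lesssim(\sigma/R)^{a'}W(R).
\]
Integrating against $P_S$ and adding $P(\sigma>R)$ gives the third part.

For $z_1/\sigma$ in a fixed ball, $H\gtrsim\sigma^{-l}I_\sigma(z_2)$. So by \eqref{GR},
\[
q(z|s)\gtrsim\sigma^{-l}I_\sigma(z_2)^r\Big/\int_{|z_2|\le\sigma}I_\sigma^r\,dz_2 ,
\]
and (c) follows from the three cases above. For $\alpha=-1$ the risk is finite, because $g$ is bounded and $q\gtrsim(\sigma+|z|)^{-m-b}$.

Now let $\alpha=1$, and put $Y=(1+|z+Bu_1|)/(\sigma+|z|)$. Then
\[
Y\lesssim1+|u_1|/\sigma,\qquad 1/Y\lesssim1+(\sigma+|u_1|)/(1+|u_1-z_1|).
\]
By \eqref{fs}, $\int(Y^{1/2}+Y^{-1/2})f_s\,du$ is bounded uniformly in $\omega$. Also
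\[
\log g(z+Bu_1)=-(m+b)\{\log Y+\log(\sigma+|z|)\}+O(1).
\]
This gives \eqref{expmoment}, the boundedness of $\ell_\omega(u)$ in $z$, and $q\asymp\sigma^b(\sigma+|z|)^{-m-b}$, and hence (c). The risk given $s$ is $b\log\sigma+O(1)$, which is integrable. Part (b) follows from \eqref{fs}.
\end{proof}

\begin{lemma}\label{lem:lower}
For all large $\sigma$ and all $|\eta|\le2$,
\[
E_z|\kappa_\omega(\eta/\sigma)|^2\gtrsim 1\{|\eta|\ge1\}+|\eta_1|^2+1\{a>1\}|\eta|^4 .
\]
\end{lemma}

\begin{proof}
To the three terms we attach the functions
\[
\phi(u)=e^{i\eta\cdot u},\qquad
\phi(u)=\frac{\sin(\eta_1\cdot u_1)\cos(\eta_*\cdot u_*)}{|\eta_1|},\qquad
\phi(u)=\frac{1-\cos(\eta\cdot u)}{|\eta|^2},
\]
used when $|\eta|\ge1$, when $\eta_1\ne0$, and when $a>1$ and $\eta\neq0$, respectively. The kernel $K_\omega$ is even in $u_*$. So it suffices to show that the variance in $z$ of
\[
\Lambda(z)=\int\phi(u/\sigma)K_\omega(u)du
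\]
cannot tend to zero along a sequence $(s,\eta)$ with $\sigma\to\infty$.

Along a subsequence, $\phi$ converges locally uniformly to some $\phi_0$. Also $|\phi|\le(1+|u|)^j$ with $j=0,1,2$ respectively, and $j<a'$. The density $\sigma^kf_s(\sigma u)$ converges to $f_0(u)\propto(1+|u|^2)^{-(k+a')/2}$, uniformly in ratio. Put
\[
F(u_1)=\int f_0\,du_*,\qquad \Phi(u_1)=\int\phi_0f_0\,du_* .
\]
The corresponding functions along the sequence converge uniformly to $F$ and $\Phi$, and they are $O\{(1+|u_1|)^{j-l-a'}\}$.

The continuous function $\Phi/F$ is not constant. Indeed, under $f_0$, $u_*$ given $u_1$ is $(1+|u_1|^2)^{1/2}$ times a fixed scale mixture of normals. So the conditional mean of $e^{i\eta\cdot u}$ is
\[
e^{i\eta_1\cdot u_1}\chi\bigl(|\eta_*|(1+|u_1|^2)^{1/2}\bigr),
\]
with $\chi$ positive and strictly decreasing. This settles the first choice of $\phi$, and the third if the limit of $\eta$ is nonzero. For the second choice, $\Phi/F$ is odd and nonzero. For the third with $\eta\to0$, we get $2\Phi/F=(e_1\cdot u_1)^2+c|e_*|^2(1+|u_1|^2)$ for a unit vector $e$ and some $c>0$.

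Now fix $\zeta=z_1/\sigma$ and substitute $u_1=\sigma(\zeta+x)$, so that $z+Bu_1=\sigma Bx+z_2$. We take $z_2$ in the support of $\lambda_\sigma$, and use $p$ and $I_\sigma$ from the previous proof.

Suppose that $b\beta\ge l\gamma$. Normalize $x\mapsto g(\sigma Bx+z_2)^\beta$ to have integral one over $|x|\le1$. On $|x|\ge\epsilon$ it is then $O\{\epsilon^{-p}\sigma^{l-p}/I_\sigma(z_2)\}$, which tends to zero uniformly for $|z_2|\le\sigma^{1/2}$. So it is an approximate identity, and $\Lambda\to\Phi(\zeta)/F(\zeta)$ uniformly in these $z_2$.

Suppose that $b\beta<l\gamma$. Fix $t=|z_2|/\sigma$ and put $A(x)=|Bx|^2+t^2$. Here $t=0$ only if $m=l$, and then $p<l$. By dominated convergence,
\[
\Lambda\to\frac{\Phi*A^{-p/2}}{F*A^{-p/2}}(\zeta)\quad(\alpha<1),\qquad
\Lambda\to\int\Phi-\frac{m+b}2\Bigl\{\Bigl(\Phi-F\int\Phi\Bigr)*\log A\Bigr\}(\zeta)\quad(\alpha=1).
\]
Assume that the limit is constant in $\zeta$. Then some $\psi=\Phi-cF\ne0$, with $\int\psi=0$ if $\alpha=1$, satisfies
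\[
\iint\psi(x)\overline{\psi(y)}\,T(x-y)\,dx\,dy=0,
\]
where $T=A^{-p/2}$ or $T=-\log A$. This is impossible, because Gaussian kernels are strictly positive definite and
\[
A^{-p/2}\propto\int_0^\infty e^{-hA}h^{p/2-1}dh,\qquad -\log A=\int_0^\infty(e^{-hA}-e^{-h})\frac{dh}h .
\]

In every case the limit of $\Lambda$ is a continuous nonconstant function of $\zeta$. Write the variance as half the mean squared difference of two independent copies. Lemma \ref{lem:weight}(c), with a large ball, and Fatou's lemma show that its lower limit is positive.
\end{proof}

\emph{Inadmissibility.} Put $\tau=a+\min(l\gamma,b\beta)$. The two lemmas give, for small $\xi$,
\[
\Psi(\xi)\gtrsim J(1/|\xi|)+|\xi_1|^2\sum_{1\le2^i\le1/|\xi|}4^iJ(2^i)+1\{a>1\}|\xi|^4 .
\]
In particular $\Psi\gtrsim|\xi|^\tau+|\xi_1|^2$. Recall that $(|\xi_1|^2+|\xi_*|^t)^{-1}$ is integrable near $0$ if $l/2+(k-l)/t>1$. Hence $1/\Psi$ is integrable near $0$ in each of the following cases.
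\begin{itemize}
\item $\tau<k$, or $l\ge3$.
\item $l\le2$, $k+l\ge5$ and $\tau\ge k$. Here $a>1$, since $\min(l\gamma,b\beta)<2$, and we take $t=4$.
\item $l=1$, $k=3$ and $\tau<4$. We take $t=\tau$.
\item $k=2$ and $l\gamma=b\beta=2-a$. Put $h=\log(1/|\xi|)$. If $l=2$, then $\Psi\gtrsim|\xi|^2h^{1+\beta}$ with $\beta>0$. If $l=1$, then $m=1$ and $\Psi\gtrsim|\xi|^2h+\xi_1^2h^2$, so the angular average of $1/\Psi$ is $O(|\xi|^{-2}h^{-3/2})$.
\end{itemize}
These cover all cases in which inadmissibility is asserted, and Theorem \ref{thm:inad} applies.

\emph{Admissibility.} In the remaining cases, either $k\le2$ or $(k,l)=(3,1)$. Also $J(R)\lesssim R^{-2^{k-1}}\log(eR)$, and the logarithm can be dropped if $k=2$ or $\alpha=\pm1$. Take
\[
A_j=[-2^j,2^j]^k\quad(k\le2),\qquad A_j=[-4^j/j,\,4^j/j]\times[-2^j,2^j]^2\quad(k=3).
\]
Then $2A_j\subset A_{j+1}$. Rescale the coordinates of a fixed smooth cutoff to obtain $\pi_j$, equal to one on $A_j$ and zero off $2A_j$. Take $c_j=\pi_j(v)$.

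If $k\le2$, Jensen's inequality and Lemma \ref{lem:weight}(b) give
\[
E\Delta_j^2\lesssim E\min(1,4^{-j}|U|^2)\lesssim4^{-j}\sum_{i=0}^j4^iJ(2^i)\lesssim j/|A_j| .
\]
If $k=3$, the conditional law that defines $M_j$ is symmetric in $U_*$, so the first order term in $U_*$ cancels. Since $EU_1^2<\infty$,
\[
E\Delta_j^2\lesssim j^216^{-j}EU_1^2+E\min(1,16^{-j}|U_*|^4)\lesssim j^216^{-j}\asymp j/|A_j| .
\]
Multiplying by $|A_i|$ gives (C1) for $i\le j+3$. For $i>j+3$,
\[
\int_{O_i}E\Delta_j^2\,dv\le\int_{O_i}EM_j\,dv\le|A_{j+1}|\,P(|U|\ge2^{i-2})\lesssim|A_j|J(2^i).
\]
This is $O(i2^{j-i})$ in general, which completes (C1). It is $O(2^{j-i})$ if $\alpha=\pm1$, which gives (C2) in those cases.

Finally let $|\alpha|<1$. Cover the support of $\pi_j$ by $O(2^{-jk}|A_j|)$ cubes $Q\subset A_{j+2}$ of side $2^j$. If $Q$ has centre $\theta_0$ and $v\notin A_{j+3}$, then $f_s(v-\theta)\lesssim f_s(v-\theta_0)$ for $\theta\in Q$. So \eqref{mink} and Lemma \ref{lem:weight}(a) give
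\[
w(s)\Bigl\|\int_QK_\omega(v-\theta)d\theta\Bigr\|_{r,q}\lesssim f_s(v-\theta_0)\,2^{jk}\,W(2^j).
\]
The integral of $f_s(v-\theta_0)$ over $v\notin A_{j+3}$ and against $P_S$ is $O(2^{-ja})$. Summing over the cubes bounds the sum in (C2) by a constant times $|A_j|J(2^j)\lesssim j$. Theorem \ref{thm:ad} now applies. \qed

\subsection{Proof of Theorem \ref{thm:normal}}
Here constants depend only on $\alpha$ and $\nu$, and $k$ is large. In canonical form we observe $V\sim N_k(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_\nu$. We predict $Y_1\sim N_k(\theta,\sigma^2I)$ and $Y_2\sim N_\nu(0,\sigma^2I)$. Put
\[
\kappa^2=\frac{\beta}{1+\beta},\qquad z=(z_1,z_2)=\bigl(\kappa(y_1-v),\ \beta^{1/2}y_2\bigr),\qquad t=s+|z|^2,\qquad \bar v=v+\kappa z_1 .
\]
Then
\[
s+|v-\theta|^2+\beta|y_1-\theta|^2+\beta|y_2|^2=t+(1+\beta)|\bar v-\theta|^2 .
\]
The Bayes rule is proportional to the $r$th power of the posterior mean of $p^\beta$ \cite{CG}. With $\nu_j=\nu+2j$, it is therefore the following density for $z$:
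\[
q_\pi=\frac{q_jM^r}{\int q_jM^r\,dz},\qquad q_j\propto s^{r\nu_j/2}\,t^{-(m+r\nu_j)/2},\qquad M=\mathbb E\max(|\bar v|,\mathcal R)^{2-k}.
\]
Here $\mathcal R^2=t\chi_k^2/\{(1+\beta)\chi^2_{\nu_j+\beta m}\}$, with independent chi-squares, and we have used Newton's formula for the spherical means of $|\theta|^{2-k}$. The density $q_j$ is location-scale invariant, and $q_0$ is the best such density.

\emph{The denominator.} Suppose that $ks\le|v|^2$. Let $\delta=\beta^{1/2}/12$, and consider the event
\[
\delta|v|\le|z_1|\le2\delta|v|,\qquad |z_2|\le|z_1| .
\]
Under $q_j$, $z$ is a standard normal vector times $(s/\chi^2_{r\nu_j})^{1/2}$. So the event has probability $\gtrsim(s/|v|^2)^{r\nu_j/2}$, and it is independent of the direction of $z_1$. On the event, $t\le9\delta^2|v|^2$, $|\bar v|\ge|v|/2$ and $\mathbb E\mathcal R^2\le2t/\beta\le|\bar v|^2/2$. Hence $M\ge|\bar v|^{2-k}/2$ there.

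Let $e$ be a unit vector, let $\Omega$ be uniform on the unit sphere, and let $\kappa\delta\le\varrho\le2\kappa\delta$. The variable $\Xi=|e+\varrho\Omega|^{2-k}$ has mean one. The cap $\{e\cdot\Omega\le-\varrho/4\}$ has probability at most $\exp(-k\varrho^2/32)$, and off the cap $\Xi\le(1+\varrho^2/2)^{1-k/2}\le1/2$. So the cap carries at least half of the mean. Since $r>1$, H\"older's inequality gives $\mathbb E\Xi^r\ge e^{ck}$ for some $c>0$. Therefore
\[
\int q_jM^r\,dz\gtrsim e^{ck}(s/|v|^2)^{r\nu_j/2}|v|^{(2-k)r}.
\]
As $M\le|\bar v|^{2-k}$ everywhere, we obtain
\begin{equation}\label{ratio}
q_\pi/q_j\lesssim e^{-ck}\,(|v|^2/s)^{r\nu_j/2}\,(|v|/|\bar v|)^{(k-2)r}\qquad(ks\le|v|^2).
\end{equation}

\emph{The risk.} Take $\sigma=1$ and $|\theta|=k^2$. Write the risk as $\{1-\mathcal A(\hat p)\}/(\beta\gamma)$, where $\mathcal A(\hat p)$ is the expectation of $\int p^\beta\hat p^\gamma$. Let
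\[
\mathcal G=\{|v-\theta|\le k,\ |y_1-\theta|\le k,\ s\le k^2\}.
\]
Its complement has probability at most $e^{-k^2/5}$. By H\"older's inequality, the complement contributes at most $e^{-\beta k^2/5}$ to $\mathcal A(q_\pi)$. On $\mathcal G$, \eqref{ratio} gives $(q_\pi/q_j)^\gamma\le k^Ce^{-\gamma ck}s^{-h}$, where $h=\gamma r\nu_j/2$.

Normalize the integrand of $\mathcal A(q_j)$ to a probability density. Under it, $t\sim\chi^2_{\nu+\beta m}$ and $s/t\sim\mathrm{Beta}(\nu/2+h,m/2)$ independently. So the mean of $s^{-h}$ is bounded in $k$. Since $\mathcal A(q_j)\le\mathcal A(q_0)$,
\[
\mathcal A(q_\pi)\lesssim k^Ce^{-\gamma ck}\mathcal A(q_0)+e^{-\beta k^2/5}.
\]
Finally $\mathcal A(q_0)\ge e^{-Ck}$. This is seen by comparing $q_0$ with the invariant rule $N_m((V,0),SI)$ and keeping only the event $\{1\le S\le2,\ |V-\theta|^2\le2k\}$. Hence $\mathcal A(q_\pi)/\mathcal A(q_0)\to0$, which proves the theorem. \qed

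\end{document}
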